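# Nash Welfare PCA with an Optimal Guarantee in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of one $k$-dimensional subspace for many groups of data. The objective is the Nash welfare, the geometric mean of the variances that the groups retain. Tantipongpipat et al. (2019) introduced this objective, solved the two-group case, and asked for the complexity of such problems in general. Their guarantee weakens as groups are added, and the optimal approximation ratio was known only for $k=1$.

Our algorithm, TiltedSpan, rounds the semidefinite relaxation with a random subspace whose effect on each direction is controlled by one scalar random variable. For every $k$ and any number of groups, it achieves, up to an arbitrarily small error, the ratio
$$\frac2k\,e^{\psi(k/2)}=1-\frac1k+O(k^{-2}),$$
where $\psi$ is the digamma function. With one extra dimension, it comes arbitrarily close to the $k$-dimensional optimum.

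We prove that any better ratio is NP-hard and that this ratio is the exact integrality gap. More generally, we determine the approximation threshold for every output dimension and every power mean between the harmonic and the arithmetic mean.

## 1 Introduction

Principal component analysis (PCA) takes a covariance matrix $\Sigma$ and finds a rank-$k$ orthogonal projection $P$ that maximizes the retained variance $\operatorname{tr}(\Sigma P)$. An eigendecomposition solves it exactly.

We consider the multi-criteria version of Tantipongpipat et al. [17], in which $n$ groups have their own covariance matrices and must share one projection. For example, a hospital network may need one compressed representation of patient records for all its sites. A recommender system may need one embedding for many user segments.

Maximizing the sum of the variances can leave most groups with nothing. Suppose group $i$ varies only along the $i$-th coordinate axis, and the first $k$ groups have slightly more variance than the others. Ordinary PCA keeps those $k$ axes. Maximizing the geometric mean instead gives every group a fraction $k/n$ of its variance.

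The geometric mean is harder to optimize. If we could use a lottery over subspaces and credit each group with its expected variance, the problem would be convex. An application needs one subspace, however. We determine exactly how much welfare is lost in passing from the lottery to one subspace, and show that it is NP-hard to lose less.

### 1.1 Related Work

Samadi et al. [14] studied fair PCA with a min-max loss and matched the optimum using $n-1$ extra dimensions. Later work on worst-group objectives includes [8, 11, 16].

The nearest earlier work is [17]. For monotone concave objectives, it matches the optimum using $s=\lfloor\sqrt{2n+1/4}-3/2\rfloor$ extra dimensions. Rescaling gives the ratio $1-s/k$ without extra dimensions, which is vacuous once $n$ exceeds about $k^2/2$. That paper names the complexity of multi-criteria dimensionality reduction as a central question, with Nash welfare as one of its two main objectives.

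For $k=1$, Gaussian rounding was analyzed by Nesterov [12] for the power mean of order $1/2$, and by Barvinok [1] and Yuan and Parrilo [18] for the geometric mean. Matching hardness for $k=1$ is due to Briët, Regev and Saket [4], Bhattiprolu et al. [2], and Ebrahimnejad, Nagda and Oveis Gharan [7]. Our lower bound extends their reduction. Chi-square constants also arise in higher-rank rounding [3, 15], but there the output need not be a projection. That requirement is the main obstacle here.

Two earlier ideas are related to our sampler. Dereziński et al. [6] approximate the expected projection onto a Gaussian span by a matrix $uA(I+uA)^{-1}$ with a deterministic scalar $u$. Scale-mixture representations of products of Gaussians appear in work on Bayesian linear networks [19]. We use such a representation to obtain an exact identity in distribution.

### 1.2 Main Results and Organization of the Paper

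Section 2 defines the problem for power means of order $p$. Section 3 treats isotropic instances, which give the integrality gap. Section 4 presents TiltedSpan and shows that it attains this gap on every instance, for $-1\le p<1$. Section 5 gives the matching hardness. Proofs omitted from these sections are in the appendix. Table 1 lists the results for Nash welfare.

| | Ratio at dimension $k$ | Extra dimensions for ratio $1-\varepsilon$ | Remark |
|---|---|---|---|
| Lower bound (Secs. 3, 5) | $\frac2k e^{\psi(k/2)}+\varepsilon$ is NP-hard | at least $1$ | Every fixed $k$ |
| Extreme points [17] | $1-O(\sqrt n)/k$ | $O(\sqrt n)$ | Exact for $n=2$ |
| TiltedSpan (Sec. 4) | $\frac2k e^{\psi(k/2)}-\varepsilon$ | $1$ | Every $n$ and $k$ |

*Table 1: Results for Nash welfare. For $k=1,2,3,10$, the optimal ratios are about $0.281$, $0.561$, $0.691$, $0.902$.*

## 2 Setting and Preliminaries

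We write $[n]=\{1,\dots,n\}$ and $\langle A,B\rangle=\operatorname{tr}(AB)$. Let $\mathcal P_r$ be the set of orthogonal projections of $\mathbb R^d$ with rank at most $r$. An instance consists of

- nonzero positive semidefinite matrices $\Sigma_1,\dots,\Sigma_n\in\mathbb R^{d\times d}$,
- a benchmark dimension $k\le d$, and
- an output dimension $r$. The basic problem has $r=k$.

Fix $p<1$. Put $\phi(s)=(s^p-1)/p$ for $p\ne0$ and $\phi(s)=\log s$ for $p=0$. This function is increasing and concave, and $\phi(0)$ may be $-\infty$. The *$p$-mean* of a nonnegative integrable random variable $F$ is defined by
$$\phi(\|F\|_p)=\mathbb E\,\phi(F).$$

**Definition 1 (Welfare).** For $X\succeq0$, the welfare $W_p(X)$ is the $p$-mean of $\langle\Sigma_i,X\rangle$ over a uniformly random $i\in[n]$. We set $\mathrm{OPT}_r=\max_{P\in\mathcal P_r}W_p(P)$.

Nash welfare is the case $p=0$. The case $p=1/2$ with rank-one groups is $\ell_{2,1}$-norm robust PCA [13].

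Replacing projections by their convex hull gives the relaxation
$$\textbf{P1:}\qquad \mathrm{SDP}_k=\max\{W_p(X):\ 0\preceq X\preceq I,\ \operatorname{tr}X\le k\}.$$
Clearly $\mathrm{SDP}_k\ge\mathrm{OPT}_k$. Since $W_p$ is concave, P1 can be solved to relative error $\varepsilon$ in polynomial time. Our running times count operations on real numbers, including elementary functions and Gaussian draws, with $p$ fixed.

We obtain the welfare bound from a guarantee that holds for each group separately.

**Definition 2 (Minimum Variance Guarantee).** A random projection $P$ *guarantees* a matrix $Y\succeq0$ if
$$\|\langle\Sigma,P\rangle\|_p\ge\langle\Sigma,Y\rangle\qquad\text{for every }\Sigma\succeq0.$$
Here the $p$-mean is over the randomness of $P$.

All our constants are $p$-means of chi-square variables:
$$g_{r,p}:=\|\chi_r^2\|_p=\begin{cases}2\left(\Gamma(r/2+p)/\Gamma(r/2)\right)^{1/p},&p>-r/2,\ p\ne0,\\ 2e^{\psi(r/2)},&p=0,\\ 0,&p\le-r/2.\end{cases}$$

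## 3 Warmup: Isotropic Groups

Suppose the groups are $vv^\top$, with $v$ spread uniformly over the unit sphere and $d$ large. The fractional solution $(k/d)I$ gives each group $k/d$. Under any rank-$r$ projection, the retained variances are distributed across the groups approximately as $\chi^2_r/d$. This yields the following bound, proved in Appendix A.

**Theorem 1.** For all $k,r\ge1$, $p<1$ and $\varepsilon>0$, some instance satisfies
$$\mathrm{OPT}_r\le(g_{r,p}/k+\varepsilon)\,\mathrm{SDP}_k.$$

Two natural roundings fail to give every group this ratio when $X$ has large eigenvalues. Take $r=k$ and let $d\to\infty$.

1. *Project onto $k$ samples from $N(0,X)$.* Let $X$ have one eigenvalue $1$, with the remaining trace spread evenly. The top direction retains $\chi_k^2/(\chi_k^2+k-1)$, which is about $1/2$ for large $k$.
2. *Round without bias, so that $\mathbb EP=X$.* Let $X$ have $k-1$ eigenvalues $1$, with the remaining trace spread evenly. Then $P$ must contain those $k-1$ directions. The other directions share one dimension, and a typical one gets only the ratio $g_{1,p}$.

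An optimal guarantee must therefore take a small, carefully chosen amount from the large eigenvalues and pass it to the small ones.

## 4 The Proposed Algorithm and Analysis

The sampler has a parameter $A\succeq0$, with eigenvalues $a_1,\dots,a_d$. Let $u>0$ be random, with density proportional to
$$u^{r/2-1}e^{-u/2}\prod_{j=1}^d(1+a_ju)^{-1/2}.\tag{1}$$
For $t\ge0$, define
$$x_t=\frac{tu}{1+tu},\qquad m(t)=\|x_t\|_p.$$
The function $m$ depends on $A$ through the law of $u$. We will see that the sampler guarantees the amount $m(a_j)$ in the $j$-th eigendirection of $A$.

The algorithm raises the $a_j$ until these amounts reach their targets, in the manner of an ascending auction with gross substitutes [10]. It then draws a subspace.

> **Algorithm 1: TiltedSpan**
>
> **Require:** $Y$, $r$, $p$ and $\varepsilon\in(0,1)$.
>
> 1. Diagonalize $Y=\sum_jy_jq_jq_j^\top$. Set $\eta=\varepsilon/3$, $z_j=(1-\eta)y_j$ and $a_j=z_j/r$. Throughout, $A=\sum_ja_jq_jq_j^\top$.
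> 2. Compute estimates $\overline m_j\in[m(a_j),\,m(a_j)/(1-\eta)]$. If $\overline m_j<(1-\eta)z_j$ for some $j$, replace that $a_j$ by $a_j/(1-\eta)$ and repeat this step.
> 3. Draw $u$ from (1).
> 4. Given $u$, independently draw $\xi_1\sim N(0,A(I+uA)^{-1})$ and $\xi_2,\dots,\xi_r\sim N(0,A)$.
> 5. Return the projection $P$ onto $\operatorname{span}(\xi_1,\dots,\xi_r)$.

The analysis uses three standard properties of power means.

**Lemma 1.** Let $p\le1$, and let $F,H$ be nonnegative and integrable.

- (a) $\|F\|_p$ is nondecreasing in $p$.
- (b) $\|F+H\|_p\ge\|F\|_p+\|H\|_p$.
- (c) If $H>0$ and $\|H\|_p>0$, then $\|F\|_p\le\|H\|_p^{1-p}\,\mathbb E[H^{p-1}F]$.

Part (b) is the reverse Minkowski inequality. Part (c) is (a) applied to $F/H$ under the probability measure with density proportional to $H^p$.

The next lemma reduces the random subspace to the scalar $u$.

**Lemma 2.** For any $A\succeq0$, the projection $P$ produced by Steps 3–5 guarantees $\sum_jm(a_j)q_jq_j^\top$.

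*Proof.* Let $\mu$ be the law of a $d\times r$ matrix with independent $N(0,A)$ columns. Draw a pair $(G,\beta)\in\mathbb R^{d\times r}\times\mathbb R^r$ from the probability measure proportional to
$$\exp\left(-\tfrac12|\beta|^2-\tfrac12|G\beta|^2\right)\mu(dG)\,d\beta.$$
We compute the law of $G\beta$ in two ways.

First condition on $G$. Then $\beta\sim N(0,(I+G^\top G)^{-1})$, so
$$G\beta\sim N(0,R),\qquad R=G(I+G^\top G)^{-1}G^\top.$$
By the singular value decomposition, $R$ is dominated by the projection onto the column span of $G$.

Next condition on $\beta$, and put $u=|\beta|^2$. Choose an orthogonal matrix $O$ with first column $\beta/|\beta|$, and call the columns of $GO$ $\xi_1,\dots,\xi_r$. Under $\mu$ they are independent $N(0,A)$ vectors. The weight $e^{-|G\beta|^2/2}$ equals $e^{-u|\xi_1|^2/2}$. It has $\mu$-integral $\det(I+uA)^{-1/2}$, and it changes the covariance of $\xi_1$ to $A(I+uA)^{-1}$.

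In polar coordinates, $u$ therefore has density (1), and $(u,\xi_1,\dots,\xi_r)$ has the law used by the algorithm. Since $G$ and $GO$ have the same column span, $R\preceq P$. Moreover, given $\beta$,
$$G\beta=\sqrt u\,\xi_1\sim N(0,X_u),\qquad X_u=uA(I+uA)^{-1}.$$

Fix $v\in\mathbb R^d$. Evaluating the characteristic function of $v^\top G\beta$ in both ways gives
$$\mathbb E\,e^{-s^2v^\top Rv/2}=\mathbb E\,e^{-s^2v^\top X_uv/2}\qquad\text{for all }s\in\mathbb R.$$
By uniqueness of Laplace transforms, $v^\top Rv$ and $v^\top X_uv$ have the same law. Lemma 1(b) now gives
$$\|v^\top Pv\|_p\ge\Big\|\sum_j(q_j^\top v)^2x_{a_j}\Big\|_p\ge\sum_j(q_j^\top v)^2m(a_j).$$
For general $\Sigma\succeq0$, write $\Sigma$ as a sum of matrices $vv^\top$ and apply Lemma 1(b) again. ∎

We also need the guaranteed amounts to be large enough in total.

**Lemma 3.** Let $-1\le p<1$ and $p>-r/2$. For every $A\succeq0$,
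$$\|u\|_p+\sum_{j=1}^dm(a_j)\ \ge\ g_{r,p}\ \ge\ r-1+p.$$

Appendix B contains the proof. Concavity and an integration by parts bound the left side from below by a functional of the law of $u$. This bound is an equality when $A=0$, where $u\sim\chi^2_r$. For other $A$, the variable $u$ is a scale mixture of $\chi_r^2$, and we show that mixing can only increase the functional.

The term $\|u\|_p$ is the unspent budget. As long as it stays away from zero, no $a_j$ has to grow very large, so Step 2 stops quickly. This gives the rounding theorem.

**Theorem 2.** Let $-1\le p<1$, $0\preceq Y\preceq I$ and $\operatorname{tr}Y\le g_{r,p}$. In expected time polynomial in $d$, $r$ and $1/\varepsilon$, TiltedSpan returns a random $P\in\mathcal P_r$ that guarantees $(1-\varepsilon)Y$.

Applying it to a multiple of the solution of P1 gives our main result. Both theorems are proved in Appendix C.

**Theorem 3.** Let $-1\le p<1$ and $\rho=\min\{1,g_{r,p}/k\}$. Every instance satisfies $\mathrm{OPT}_r\ge\rho\,\mathrm{SDP}_k$. A randomized algorithm, with expected time polynomial in the input size and $1/\varepsilon$, finds with probability at least $1/2$ a projection $P\in\mathcal P_r$ with
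$$W_p(P)\ge(\rho-\varepsilon)\,\mathrm{SDP}_k.$$

Taking $p=0$ and $r=k$ gives the ratio in Table 1. By Lemma 3, $\rho=1$ when $p\ge0$ and $r=k+1$, and also when $p\ge-1$ and $r=k+2$. In particular, one extra dimension suffices for Nash welfare, whatever the number of groups.

## 5 Approximation Lower Bounds

Theorem 1 limits algorithms that are compared with P1. The same constant limits all efficient algorithms.

**Theorem 4.** Fix $k,r\ge1$, $p<1$ and $\varepsilon>0$. Even for groups of rank one, it is NP-hard to distinguish between the following cases.

1. Some $P\in\mathcal P_k$ gives every group variance exactly $1$.
2. $\mathrm{OPT}_r\le g_{r,p}/k+\varepsilon$.

*Proof outline.* We take $k$ orthogonal copies of the linear encoding of Smooth Label Cover from [4]. A satisfying labeling supplies one direction in each copy and gives every group variance $1$. For a general subspace, a group's variance is the squared length of a signed sum of vectors in $\mathbb R^r$. If all these vectors are short, the central limit theorem gives the chi-square bound. If long vectors occur at many vertices, they can be decoded into a good labeling. Appendix D has the full proof. ∎

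Hence, for $-1\le p<1$, Theorem 3 is optimal whenever $\rho<1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Discussion and Future Work

For every $k$ and every $p\in[-1,1)$, the approximation threshold and the integrality gap of $p$-mean PCA both equal $g_{k,p}/k$. When this number is zero, no constant ratio is achievable. TiltedSpan reads only the fractional solution, so its guarantee also holds for weighted groups.

For $p<-1$, Theorems 1 and 4 still hold, but we do not prove a matching algorithm. Lemma 3 itself can fail there. Take $p=-2$, $r=5$, $d=1$ and $a_1\to\infty$. Then $u$ converges in law to $\chi_4^2$, so $\|u\|_{-2}\to0$, while $m(a_1)\le1<\sqrt3=g_{5,-2}$. Whether $g_{k,p}/k$ remains the threshold when $r=k$ and $p<-1$ is open. A deterministic version of TiltedSpan would also be useful.

## References

[1] A. Barvinok. Convexity of the image of a quadratic map via the relative entropy distance. *Beiträge zur Algebra und Geometrie*, 2014.

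[2] V. Bhattiprolu, M. K. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Inapproximability of matrix $p\to q$ norms. *SIAM Journal on Computing*, 2023.

[3] J. Briët, F. M. de Oliveira Filho, F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. *ICALP*, 2010.

[4] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.

[5] D. M. Cifarelli, E. Regazzini. Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 1990.

[6] M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.

[7] F. Ebrahimnejad, A. Nagda, S. Oveis Gharan. On approximability of the permanent of PSD matrices. *STOC*, 2025.

[8] A. Fries, M. Reichstein, D. Blei, J. Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

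[9] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 2016.

[10] A. S. Kelso, V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.

[11] A. Matakos, M. Ciaperoni, H. Mannila. Fair PCA, one component at a time. arXiv:2503.21563, 2025.

[12] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.

[13] F. Nie, H. Huang. Non-greedy L21-norm maximization for principal component analysis. arXiv preprint, 2016.

[14] S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala. The price of fair PCA: one extra dimension. *NeurIPS*, 2018.

[15] A. M.-C. So, Y. Ye, J. Zhang. A unified theorem on SDP rank reduction. *Mathematics of Operations Research*, 2008.

[16] Z. Song, A. Vakilian, D. P. Woodruff, S. Zhou. On socially fair low-rank approximation and column subset selection. *NeurIPS*, 2024.

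[17] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

[18] C. Yuan, P. A. Parrilo. Semidefinite relaxations of products of nonnegative forms on the sphere. arXiv preprint, 2021.

[19] J. A. Zavatone-Veth, C. Pehlevan. Depth induces scale-averaging in overparameterized linear Bayesian neural networks. *Asilomar Conference on Signals, Systems, and Computers*, 2021.

## A Missing Proof From Section 3

*Proof of Theorem 1.* Take $d$ large, let $v$ be uniform on the unit sphere, and let $P$ have rank $r$. The law of $F=v^\top Pv$ does not depend on $P$. Multiplying $F$ by an independent $\chi_d^2$ variable gives a $\chi_r^2$ variable, so $\|F\|_p=g_{r,p}/g_{d,p}$.

Choose finite lists of unit vectors $v_i$ whose empirical measures converge weakly to the uniform measure, and set $\Sigma_i=v_iv_i^\top$. The matrix $(k/d)I$ shows that $\mathrm{SDP}_k\ge k/d$.

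For fixed $\eta>0$, the functions $v\mapsto\phi(\eta+v^\top Pv)$ are uniformly bounded and uniformly Lipschitz. Their empirical averages therefore converge uniformly in $P$, which gives $\limsup\mathrm{OPT}_r\le\|\eta+F\|_p$. Letting $\eta\downarrow0$, we obtain
$$\limsup\frac{\mathrm{OPT}_r}{\mathrm{SDP}_k}\le\frac{g_{r,p}}k\cdot\frac d{g_{d,p}}.$$
By Stirling's formula, $g_{d,p}/d\to1$ as $d\to\infty$. ∎

## B Proof of Lemma 3

The density (1) is of order $u^{r/2-1}$ near zero and has an exponential tail. Thus $\mathbb Eu^s<\infty$ for all $s>-r/2$. This justifies differentiating under the expectations below, and it gives
$$\lim_{t\downarrow0}\frac{m(t)}t=\|u\|_p,\qquad\lim_{t\to\infty}m(t)=1.$$

Put $D=u+\sum_jx_{a_j}$. If $\pi$ is the density of $u$, then $(u\pi)'=(r-D)\pi/2$. Integration by parts gives the Stein identity
$$\mathbb E[Df(u)]=\mathbb E[rf(u)+2uf'(u)],\tag{2}$$
provided the terms are integrable and $uf\pi$ vanishes at $0$ and $\infty$. These conditions hold for $f=x_t^p(1-x_t)$, and for $f=u^s$ with $s>-r/2$.

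**Step 1: a linear lower bound.** Let $\omega_t=m(t)^{1-p}x_t^p$. Since $t\,\partial_tx_t=x_t(1-x_t)$, we have
$$\mathbb E\omega_t=m(t),\qquad\mathbb E[\omega_t(1-x_t)]=tm'(t).\tag{3}$$
For a nonnegative random variable $F$, define
$$\Lambda(F)=\int_0^\infty\mathbb E[\omega_t(1-x_t)F]\,\frac{dt}t.$$
(For $p=0$, this functional is related to the Cifarelli–Regazzini identity for Dirichlet means [5]. We do not use that identity.)

By (3), $\Lambda(1)=1$. Since $(1-x_t)u=x_t/t$, equation (3) also gives
$$\Lambda(u)=\int_0^\infty\frac{m(t)-tm'(t)}{t^2}\,dt=\Big[-\frac{m(t)}t\Big]_0^\infty=\|u\|_p.\tag{4}$$

We claim that
$$\Lambda(x_b)\le m(b)\qquad\text{for every }b\ge0.\tag{5}$$
This is trivial for $b=0$, so let $b>0$. For a differentiable function $f$ of $t$, put
$$\Theta_f(t)=\frac{bf(t)-tf(b)}{b-t}.$$
This extends continuously to $t=b$. For $t\ne b$,
$$t\Theta_f'(t)=\frac b{b-t}\,tf'(t)+\frac{bt}{(b-t)^2}\big(f(t)-f(b)\big).\tag{6}$$
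For $f(t)=x_t$, direct substitution gives $\Theta_f(t)=x_tx_b$. So (6) becomes
$$x_t(1-x_t)x_b=\frac b{b-t}\,x_t(1-x_t)+\frac{bt}{(b-t)^2}(x_t-x_b).$$

Multiply this by $\omega_t/x_t$ and take expectations. Lemma 1(c) gives $\mathbb E[\omega_tx_b/x_t]\ge m(b)$, and the coefficient of this term is negative. Using (3), and then (6) with $f=m$, we get
$$\mathbb E[\omega_t(1-x_t)x_b]\le\frac b{b-t}\,tm'(t)+\frac{bt}{(b-t)^2}\big(m(t)-m(b)\big)=t\Theta_m'(t).$$
The function $\Theta_m$ is continuous, with limits $0$ at $t=0$ and $m(b)$ at $t=\infty$. Integrating against $dt/t$ proves (5).

Together, (4) and (5) give
$$\|u\|_p+\sum_jm(a_j)\ge\Lambda(D),\quad\text{with equality if }A=0.\tag{7}$$

**Step 2: integration by parts.** For $f=x_t^p(1-x_t)$, viewed as a function of $u$, we have $uf'=(p-(1+p)x_t)f$. Apply (2), multiply by $m(t)^{1-p}$, and integrate against $dt/t$. Since $\Lambda(1)=1$, this gives
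$$\Lambda(D)=r+2p-2J,\qquad J=(1+p)\int_0^\infty\mathbb E[\omega_tx_t(1-x_t)]\,\frac{dt}t.\tag{8}$$

Let a subscript $0$ denote the case $A=0$, where $u\sim\chi_r^2$. By (7) and (8),
$$g_{r,p}=r+2p-2J_0.$$
It remains to prove $J\le J_0\le(1+p)/2$. All three quantities vanish when $p=-1$, so assume $p>-1$.

The function $h(t)=\mathbb Ex_t^{1+p}$ is an increasing bijection from $(0,\infty)$ to $(0,1)$, with
$$th'(t)=(1+p)\,\mathbb E[x_t^{1+p}(1-x_t)].$$
Substituting $s=h(t)$ yields
$$J=\int_0^1m\big(h^{-1}(s)\big)^{1-p}\,ds.\tag{9}$$
By Lemma 1(a), $m(h^{-1}(s))\le s^{1/(1+p)}$. Applying this with $A=0$ gives
$$J_0\le\int_0^1s^{(1-p)/(1+p)}\,ds=\frac{1+p}2.$$

**Step 3: comparison with the chi-square law.** Define $\Xi$ on $(0,1)$ by $\Xi(h_0(t))=\phi(m_0(t))$. Differentiating in $t$ gives
$$\frac1{(1+p)\,\Xi'(h_0(t))}=\frac{\mathbb E_0[x_t^{1+p}(1-x_t)]}{\mathbb E_0[x_t^p(1-x_t)]}.$$
With $y=tu$, the right side is the mean of $y/(1+y)$ under the density proportional to
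$$y^{r/2+p-1}(1+y)^{-p-1}e^{-y/(2t)}.$$
Increasing $t$ multiplies this density by an increasing function of $y$, so the mean increases. Hence $\Xi'$ is decreasing and $\Xi$ is concave.

Now let $Q=1+\sum_ja_jZ_j^2$, where the $Z_j$ are independent standard Gaussians. Expression (1) equals $\mathbb E_Q[u^{r/2-1}e^{-uQ/2}]$. Thus $u$ has the law of $\sigma\chi_r^2$ for some independent random $\sigma\in(0,1]$. Conditioning on $\sigma$ gives $h(t)=\mathbb Eh_0(\sigma t)$. By Jensen's inequality,
$$\phi(m(t))=\mathbb E\,\phi(m_0(\sigma t))=\mathbb E\,\Xi(h_0(\sigma t))\le\Xi(h(t)).$$
Equivalently, $m(h^{-1}(s))\le m_0(h_0^{-1}(s))$ for all $s\in(0,1)$. Since $1-p>0$, equation (9) gives $J\le J_0$. ∎

## C Running Time and Welfare Guarantees of TiltedSpan

*Proof of Theorem 2.* If $g_{r,p}=0$, then $Y=0$ and there is nothing to prove. So assume $p>-r/2$.

When Step 2 stops, every $j$ satisfies
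$$m(a_j)\ge(1-\eta)^2z_j=(1-\eta)^3y_j\ge(1-\varepsilon)y_j.$$
Lemma 2 then gives the guarantee. It remains to bound the running time.

**An invariant.** We show that $m(a_j)\le z_j$ for all $j$ at all times. Taking $f=1$ in (2) gives $\mathbb Eu\le\mathbb ED=r$. So initially $m(a_j)\le a_j\mathbb Eu\le z_j$.

Raising $a_j$ to $a_j'$ multiplies (1) by $\sqrt{(1+a_ju)/(1+a_j'u)}$, which decreases in $u$. This makes $u$ stochastically smaller, so $m(t)$ cannot increase for any fixed $t$. Also, $x_{ct}\le cx_t$ for $c\ge1$. Therefore
$$m_{\rm new}(a_j')\le\frac{m_{\rm old}(a_j)}{1-\eta}\le\frac{\overline m_j}{1-\eta}<z_j,$$
and the invariant persists.

Since $\sum_jz_j\le(1-\eta)g_{r,p}$, Lemma 3 implies that at all times
$$\|u\|_p\ge\kappa:=\min\{1,\eta g_{r,p}\}.$$

**A negative moment.** Put $\delta=-p$ if $p<0$, and $\delta=\kappa/4$ if $p\ge0$. We claim that
$$\mathbb Eu^{-\delta}\le2\kappa^{-\delta}.\tag{10}$$
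For $p<0$, this follows directly from $\|u\|_p\ge\kappa$.

For $p\ge0$, we have $\mathbb Eu\ge\kappa=4\delta$ and $\delta<r/2$. By (2),
$$\operatorname{Cov}(D,u^{-\delta})=-2\delta\,\mathbb Eu^{-\delta}.$$
Since $D-u$ is nondecreasing in $u$, we have $\operatorname{Cov}(D-u,u^{-\delta})\le0$. Hence $\operatorname{Cov}(u,u^{-\delta})\ge-2\delta\,\mathbb Eu^{-\delta}$, and so
$$(\mathbb Eu)^{1-\delta}\ge\mathbb Eu^{1-\delta}\ge(\mathbb Eu-2\delta)\,\mathbb Eu^{-\delta}\ge\tfrac12\,\mathbb Eu\cdot\mathbb Eu^{-\delta}.$$
This proves (10).

**The number of updates.** In both cases, $0<\delta\le1$ and $-\delta\le p$. Using $(1+s)^\delta\le1+s^\delta$ and (10), we get
$$m(t)\ge\|x_t\|_{-\delta}\ge\left(1+2(t\kappa)^{-\delta}\right)^{-1/\delta}\ge1-\frac2\delta(t\kappa)^{-\delta}.$$
Thus $m(T)\ge1-\eta$ for $T=\kappa^{-1}(2/(\delta\eta))^{1/\delta}$.

Since $z_j\le1$, we have $x_{z_jT}\ge z_jx_T$. So whenever $a_j\ge z_jT$,
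$$\overline m_j\ge m(a_j)\ge z_jm(T)\ge(1-\eta)z_j,$$
and coordinate $j$ is not updated. Each coordinate starts at $z_j/r$, so there are at most $d(1+\eta^{-1}\log(rT))$ updates in total. For fixed $p$, the positive values of $g_{r,p}$ are bounded away from zero. Hence $\log T=O(\eta^{-1}\log(1/\eta))$.

**The cost of a step.** The estimates $\overline m_j$ involve only one-dimensional integrals. The density of $\log u$ is log-concave, with logarithmic slope $(r-D)/2$, where
$$u\le D\le u+\min\{d,\,u\operatorname{tr}A\}.$$
The quantity $\log(1+\operatorname{tr}A)$ is polynomially bounded, and $r/2+p$ is bounded away from zero. In the variable $\log u$, the integrands therefore decay exponentially outside an interval of polynomial length. On that interval, the logarithmic slopes of the density and of $x_t$ are polynomially bounded. Riemann sums on a grid of polynomial size give the required accuracy. The same grid, with exponential tails attached, gives an envelope for drawing $u$ by rejection. ∎

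*Proof of Theorem 3.* If $r\ge d$, return $I$. We may also assume $\rho>\varepsilon$. Put $\varepsilon'=\varepsilon/3$, and find a feasible $X$ for P1 with $W_p(X)\ge(1-\varepsilon')\mathrm{SDP}_k$.

The matrix $Y=\rho X$ satisfies the hypotheses of Theorem 2. Running TiltedSpan with accuracy $\varepsilon'$ gives
$$\mathbb E\,\phi(W_p(P))=\frac1n\sum_i\phi\big(\|\langle\Sigma_i,P\rangle\|_p\big)\ge\phi\big((1-\varepsilon')\rho\,W_p(X)\big).$$
By Jensen's inequality, $\mathbb EW_p(P)\ge(\rho-2\varepsilon')\mathrm{SDP}_k$. Letting $\varepsilon\downarrow0$ proves $\mathrm{OPT}_r\ge\rho\,\mathrm{SDP}_k$.

Since $P/r$ is feasible for P1, we always have $W_p(P)\le r\,\mathrm{SDP}_k$. A single draw therefore reaches $(\rho-3\varepsilon')\mathrm{SDP}_k$ with probability at least $\varepsilon'/r$. Return the best of $\lceil r/\varepsilon'\rceil$ independent draws. ∎

## D Lower Bounds

A Smooth Label Cover instance consists of a regular graph $(V,E)$ and a map $\pi_{e,v}:[L]\to[L']$ for each edge $e$ and endpoint $v$. A labeling $\lambda:V\to[L]$ satisfies $e=\{v,w\}$ if $\pi_{e,v}(\lambda(v))=\pi_{e,w}(\lambda(w))$. We use the following result of Guruswami et al. [9], in the form used in [2, 4].

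**Theorem 5 ([9]).** For every $\zeta>0$ there is an integer $K$ with the following property. For every $\nu>0$, there are constants $L,L'$ for which it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than a $\zeta$ fraction of the edges. This holds under the following promises.

- *Smoothness:* for every $v$ and all $l\ne l'$, at most a $\nu$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(l)=\pi_{e,v}(l')$.
- *Bounded preimages:* each $\pi_{e,v}$ is at most $K$-to-one.
- *Weak expansion:* any set of $\theta|V|$ vertices spans at least $\theta^2|E|/2$ edges.

*Proof of Theorem 4.* We may assume $p>-r/2$. Indeed, $W_p$ is nondecreasing in $p$, and $g_{r,p}\to0$ as $p\downarrow-r/2$. Write $g=g_{r,p}>0$.

**The reduction.** Let $N=|V|$. Let $\mathcal H\subseteq\mathbb R^{V\times[L]}$ be the subspace of vectors $b$ such that
$$\sum_{l\in\pi_{e,v}^{-1}(j)}b_{v,l}=\sum_{l\in\pi_{e,w}^{-1}(j)}b_{w,l}\qquad\text{for all }e=\{v,w\}\text{ and }j\in[L'].\tag{11}$$
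The ambient space is $\mathbb R^{[k]\times V\times[L]}$. Let $\Pi$ be the orthogonal projection onto the direct sum of $k$ copies of $\mathcal H$.

For each $c\in[k]$, $v\in V$ and $z\in\{\pm1\}^L$, let $\xi$ equal $z$ on block $(c,v)$ and zero elsewhere. Create a group with matrix $N\,\Pi\xi\xi^\top\Pi$. These matrices are rational and computable in polynomial time.

**Completeness.** Given a satisfying labeling $\lambda$, the vector $b_{v,l}=N^{-1/2}\mathbf 1\{l=\lambda(v)\}$ is a unit vector in $\mathcal H$. Projecting onto its $k$ copies gives each group variance $z_{\lambda(v)}^2=1$. In particular, if some group matrix is zero, the instance is unsatisfiable and can be rejected at once.

**Soundness.** Suppose $P\in\mathcal P_r$ has $W_p(P)>g/k+\varepsilon$. Write $P=UU^\top$, where $U$ has $r$ columns, and let $B=\sqrt N\,\Pi U$, with rows $B_{c,v,l}\in\mathbb R^r$. Group $(c,v,z)$ retains
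$$F_{c,v,z}=\Big|\sum_lz_lB_{c,v,l}\Big|^2.$$
Put $s_{c,v}=\sum_l|B_{c,v,l}|^2=\mathbb E_zF_{c,v,z}$. The average of $s_{c,v}$ over the $kN$ blocks is at most $r/k$.

Let $\ell$ be the tangent line to the concave function $s\mapsto\phi(gs/r)$ at $s=r/k$. It has positive slope, and $\ell(r/k)=\phi(g/k)$. Define
$$\Delta_{c,v}=\mathbb E_z\phi(F_{c,v,z})-\ell(s_{c,v}),\qquad2\alpha=\phi(g/k+\varepsilon)-\phi(g/k)>0.$$
By our assumption on $P$, the average of $\Delta_{c,v}$ exceeds $2\alpha$.

Jensen's inequality gives $\Delta_{c,v}\le\phi(s_{c,v})-\ell(s_{c,v})$. Since $\phi(s)=o(s)$ as $s\to\infty$, there are positive constants $C,M$ such that $\Delta_{c,v}\le C$ always, and $\Delta_{c,v}\le0$ whenever $s_{c,v}>M$.

We next claim that there is $\tau_0>0$, independent of $L$, such that
$$s_{c,v}\le M\ \text{ and }\ \max_l|B_{c,v,l}|\le\tau_0\quad\Longrightarrow\quad\Delta_{c,v}\le\alpha.\tag{12}$$
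If not, there is a sequence of finite families $(B_l)$ with $s\le M$, $\max_l|B_l|\to0$ and $\Delta>\alpha$. Along a subsequence, $\sum_lB_lB_l^\top$ converges to a matrix $S$. By Lindeberg's central limit theorem, $\sum_lz_lB_l$ converges in law to $Z\sim N(0,S)$.

The positive parts of $\phi(F)$ are uniformly integrable, because $\mathbb EF\le M$ and $\phi(s)=o(s)$. Truncating $\phi$ from below and then removing the truncation gives
$$\limsup\mathbb E\phi(F)\le\mathbb E\phi(|Z|^2).$$
Now $|Z|^2$ is a sum of $r$ independent $\chi_1^2$ variables weighted by the eigenvalues of $S$. Averaging over cyclic shifts of the weights and using concavity gives
$$\mathbb E\phi(|Z|^2)\le\mathbb E\phi\Big(\frac{\operatorname{tr}S}r\chi_r^2\Big)=\phi\Big(\frac{g\operatorname{tr}S}r\Big)\le\ell(\operatorname{tr}S).$$
So $\limsup\Delta\le0$, a contradiction. This proves (12).

At least an $\alpha/C$ fraction of the blocks have $\Delta_{c,v}>\alpha$. Each of these has $s_{c,v}\le M$ and a row longer than $\tau_0$. Set $\tau=\tau_0/\sqrt r$ and $\theta=\alpha/(Cr)$. By averaging, some column of $B$, restricted to some copy, is a vector $b\in\mathcal H$ for which
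$$V'=\Big\{v:\ \sum_lb_{v,l}^2\le M,\ \max_l|b_{v,l}|\ge\tau\Big\}$$
has size at least $\theta N$. The constants $M,\tau,\theta$ depend only on $k,r,p,\varepsilon$.

**Decoding.** This step follows [4]. Choose
$$\zeta<\frac{\theta^2}4\Big(\frac{\tau^2}{4M}\Big)^2,$$
and let $K$ be given by Theorem 5. For $v\in V'$, define
$$S_v=\{l:|b_{v,l}|\ge\tau/2\},\qquad S_v'=\{l:|b_{v,l}|\ge\tau/(4K)\}.$$
Then $1\le|S_v|\le4M/\tau^2$ and $|S_v'|\le M':=16K^2M/\tau^2$. Choose $\nu=\theta^2/(4M'^2)$.

Call an edge $e=\{v,w\}$ inside $V'$ *good* if $\pi_{e,v}$ is injective on $S_v'$ and $\pi_{e,w}$ is injective on $S_w'$. By smoothness and regularity, at most $M'^2\nu|E|$ edges inside $V'$ are not good. Weak expansion leaves at least $\theta^2|E|/4$ good edges.

On a good edge, take $l$ with $|b_{v,l}|\ge\tau$ and put $j=\pi_{e,v}(l)$. All other labels in $\pi_{e,v}^{-1}(j)$ lie outside $S_v'$, so the left side of (11) has absolute value at least $3\tau/4$. On the right side, labels outside $S_w'$ contribute at most $\tau/4$ in total, and at most one label lies in $S_w'$. That label must therefore exist and belong to $S_w$. So some pair in $S_v\times S_w$ satisfies $e$.

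Label each $v\in V'$ independently and uniformly from $S_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\frac{\theta^2}4\Big(\frac{\tau^2}{4M}\Big)^2>\zeta.$$
Hence, if no labeling satisfies more than a $\zeta$ fraction of the edges, then $\mathrm{OPT}_r\le g/k+\varepsilon$. ∎
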